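# A sharp logarithmic law for CQ-type algorithms for split variational inequality and fixed point problems without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for split variational inequality and fixed point problems usually require a common solution. We require only that each half of the problem be solvable, and we denote by $\delta$ the distance between the image of the first solution set under the linear operator $A$ and the second solution set. For the CQ–extragradient algorithm with parameters in compact ranges, the root mean square of the residuals is asymptotically $O(\delta)$. The individual residuals, however, can be unbounded even when $\delta=0$. For constant parameters and an averaged second half-step, we prove that they are $O(\log n)$. For the constant-step CQ algorithm with an arbitrary nonexpansive mapping $T$, we obtain
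$$\limsup_{n\to\infty}\frac{\|Ax_n-TAx_n\|}{\log n}\le\frac{\delta}{2\pi},$$
and equality can occur. For unconstrained affine problems with constant steps and any non-surjective $A$, we determine the worst residual from the singular values of $A$, up to a bounded term. Every $A$ with non-closed range admits such a problem with $\delta=0$ and unbounded residuals from every starting point. Anchoring removes the logarithm from the upper bound. Applications are given to alternating resolvents and to Uzawa's method.

**MSC:** 47H09; 47J25; 65J20; 30B10

**Keywords:** Split variational inequality problems; CQ algorithms; Inconsistent problems; Ill-posed operators; Landau constants

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$, $Q\subset H_2$ be nonempty closed convex sets. For $f:C\to H_1$, write
$$\mathrm{VI}(C,f)=\{u\in C:\langle f(u),x-u\rangle\ge0\text{ for all }x\in C\}.$$
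Given a bounded linear operator $A:H_1\to H_2$, the split variational inequality problem (SVIP) of Censor, Gibali and Reich [10] asks for $u\in\mathrm{VI}(C,f)$ with $Au\in\mathrm{VI}(Q,g)$. For $f=0$ and $g=0$ it is the split feasibility problem, for which Byrne [7] introduced the CQ algorithm.

Building on Xu [23], Nadezhkina and Takahashi [18] and Tian and Jiang [21], Lohawech, Kaewcharoen and Farajzadeh [17] studied the problem
$$\text{find }u\in\Omega:=\mathrm{VI}(C,f)\cap\mathrm{Fix}(S)\quad\text{with}\quad Au\in\mathrm{Fix}(T).\tag{1.1}$$
Here $f$ is monotone and Lipschitz continuous, and $S:C\to C$ and $T:H_2\to H_2$ are nonexpansive. The choice $T=P_Q(I-\theta g)$ covers the SVIP with inverse strongly monotone $g$. Their algorithm is
$$\begin{aligned}
y_n&=\mu_nx_n+(1-\mu_n)P_C(x_n-\gamma_nA^*r_n),\qquad r_n=(I-T)Ax_n,\\
z_n&=P_C(y_n-\lambda_nf(y_n)),\\
x_{n+1}&=\alpha_ny_n+(1-\alpha_n)SP_C(y_n-\lambda_nf(z_n)).
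\end{aligned}\tag{1.2}$$
Their weak convergence theorem, like its predecessors, assumes that (1.1) has a solution.

This assumption is fragile in the inverse problems that motivate the subject. An arbitrarily small error in the data can destroy it. Moreover, a non-closed range is meagre in its closure, so for such $A$ even the equation $Au=w$ is unsolvable for most $w\in\overline{\operatorname{ran}}\,A$. It is therefore natural to assume only that $\Omega$ and $\mathrm{Fix}(T)$ are nonempty, and to ask whether the residuals $r_n$ are controlled by the *gap*
$$\delta=\operatorname{dist}(A\Omega,\mathrm{Fix}(T)).$$

Two classical cases suggest that they are. For Landweber's iteration, $\|r_n\|$ decreases to $\delta$ [11]. For alternating projections, Bauschke and Borwein [3] showed that the residuals converge to a vector of norm $\delta$, whether or not the gap is attained. Bauschke, Combettes and Reich [4] studied compositions of two resolvents, for which the residuals converge if the composition has a fixed point. Without fixed points, Bauschke [2] and Bauschke et al. [5] proved that $x_{n+1}-x_n\to0$ for broad classes of compositions, and Kohlenbach [14] and Sipoş [20] obtained rates. These last results do not bound the residuals of the individual mappings. See also [9] for recent work on inconsistent feasibility problems.

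In this paper, we show that the classical picture fails for (1.1), and we find the law that replaces it.

1. For (1.2) with parameters in compact ranges, the residuals are asymptotically $O(\delta)$ in root mean square (Theorem 3.1).
2. If the parameters are constant and the step $y_n\mapsto x_{n+1}$ is averaged, then $\limsup\|r_n\|/\log n$ is at most a multiple of $\delta$. For $f=0$, $S=I$ and arbitrary $C$ and $T$, the best multiple is $1/(2\pi)$ (Theorems 3.4 and 3.9).
3. If in addition $C=H_1$, $T$ is affine and $A$ is not surjective, the worst ratio of $\|r_n\|$ to $\operatorname{dist}(Ax_0,\mathrm{Fix}(T))$ is $\frac1\pi\log N_n+O(1)$. The number $N_n$ is explicit in the singular values of $A$ (Theorem 3.7).
4. Every $A$ with non-closed range admits a problem with $\delta=0$ and unbounded residuals (Theorem 3.8).

The explanation lies in function theory. Landau [15] proved that the largest possible $n$th partial sum of the Taylor coefficients of a function bounded by one on the disc is $\frac1\pi\log n+O(1)$. We show that the CQ algorithm can reproduce the Euler means of any such series. Euler summation halves the logarithm, as it does for Lebesgue constants [16]. Our upper bound shows that nonlinear mappings obey the same constant, although no power series is available for them.

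The pointwise upper bounds do not cover the extragradient step for a general nonlinear $f$, which need not be nonexpansive. In that generality we prove only the mean square bound. The counterexamples are instances of (1.2) itself.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $\Delta_ma_k=a_{k+m}-a_k$. A mapping $U:C\to C$ is *averaged* if, for some $\beta>0$,
$$\|Ux-Uy\|^2\le\|x-y\|^2-\beta\|(I-U)x-(I-U)y\|^2\qquad(x,y\in C).\tag{2.1}$$
It is *firmly nonexpansive* if one can take $\beta=1$. A mapping $T$ is nonexpansive if and only if $F=I-T$ is $\frac12$-inverse strongly monotone, that is,
$$2\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2.\tag{2.2}$$

The singular values of a bounded operator $A$ are
$$\sigma_j=\inf\{\|A(I-P)\|:P\text{ is an orthogonal projection of rank}<j\}.$$
If $0<\sigma<\sigma_j$, the spectral subspace of $AA^*$ for $[\sigma^2,\infty)$ lies in $\operatorname{ran}A$ and has dimension at least $j$.

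**Lemma 2.1** ([18]; see also [17, (3.6)]) *Let $f:C\to H_1$ be monotone and $\ell$-Lipschitz continuous, and let $0<\lambda<1/\ell$. For $y\in C$, put $z=P_C(y-\lambda f(y))$ and $t=P_C(y-\lambda f(z))$. Then*
$$\|t-u\|^2\le\|y-u\|^2-(1-\lambda^2\ell^2)\|y-z\|^2\qquad(u\in\mathrm{VI}(C,f)).$$

By a *Schur function* we mean a series $\Theta(z)=\sum_{j\ge0}c_jz^j$ with real coefficients and $|\Theta|\le1$ on the unit disc. For $0<\kappa<1$, its *Euler means* are
$$\mathcal E_{n,\kappa}(\Theta)=\sum_{j=0}^n\binom nj\kappa^j(1-\kappa)^{n-j}(c_0+\dots+c_j).$$
On a Hilbert space $\mathbb R\oplus X$, put $e=(1,0)$ and $J_{\varepsilon,\kappa}=\operatorname{diag}(\varepsilon,\kappa I)$. The next lemma combines the classical realization of a dissipative system [22] with the binomial formula for averaged iterations (compare [1]).

**Lemma 2.2** *For every Schur function $\Theta$, there are a real Hilbert space $X$ and a linear operator $F_0$ on $\mathbb R\oplus X$ such that $\|I-F_0\|\le1$ and*
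$$\langle F_0(I-J_{0,\kappa}F_0)^ne,e\rangle=1-\mathcal E_{n,\kappa}(\Theta)\qquad(n\ge0,\ 0<\kappa<1).$$
*If $\Theta$ is rational of degree at most $N$, one can take $\dim X\le N$.*

*Proof* For a finitely supported real sequence $v=(v_j)_{j<0}$, let $o_k=\sum_jc_{k-j}v_j$, where $c_i=0$ for $i<0$. Put
$$\mathcal Hv=(o_k)_{k\ge0},\qquad q(v)=\sum_jv_j^2-\sum_{k<0}o_k^2.$$
Since $|\Theta|\le1$, we have $q(v)\ge\|\mathcal Hv\|_{\ell^2}^2$. Thus $\|\xi\|^2=\inf\{q(v):\mathcal Hv=\xi\}$ defines a pre-Hilbert norm on $\operatorname{ran}\mathcal H$. Let $X$ be the completion. The range of $\mathcal H$ is spanned by the tails $(c_j,c_{j+1},\dots)$, $j\ge1$. In the rational case, their generating functions have a common denominator and numerators of degree less than $N$. Hence $\dim X\le N$.

Define
$$L_0(a,\xi)=\bigl(c_0a+\xi_0,\ (\xi_{k+1}+c_{k+1}a)_{k\ge0}\bigr).$$
Suppose that $\mathcal Hv=\xi$, and put $v'_{-1}=a$ and $v'_j=v_{j+1}$ for $j<-1$. Then $\mathcal Hv'$ is the second component of $L_0(a,\xi)$, and $q(v')=q(v)+a^2-(c_0a+\xi_0)^2$. Therefore $L_0$ extends to $\mathbb R\oplus X$ with $\|L_0\|\le1$. Put $F_0=I-L_0$.

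Let $\Psi(\xi)$ be the second component of $L_0(1,\xi)$. Then $(I-J_{0,\kappa}F_0)^ne=(1,\xi^{(n)})$, where $\xi^{(0)}=0$ and $\xi^{(n+1)}=(1-\kappa)\xi^{(n)}+\kappa\Psi(\xi^{(n)})$. As $\Psi$ is affine,
$$\xi^{(n)}=\sum_j\binom nj\kappa^j(1-\kappa)^{n-j}\Psi^j(0).$$
The first component of $L_0(1,\Psi^j(0))$ is $c_0+\dots+c_j$, which proves the formula. □

We need Schur functions of prescribed degree with large Euler means. We start from the classical device of shifting the spectrum of a smoothed square wave.

**Lemma 2.3** *Let $N\ge5$ be an integer, $0<\kappa<1$ and $t=\kappa n\ge N^2$. There is a rational Schur function $\Theta$ of degree at most $N$ such that*
$$|\Theta(e^{i\theta})|\le\min\Bigl\{1,\ t|\theta|,\ \frac N{t|\theta|}\Bigr\}\quad(0<|\theta|\le\pi),\qquad \mathcal E_{n,\kappa}(\Theta)=\frac1\pi\log N+O(1).$$
*The implied constant is absolute.*

*Proof* Put $M=\lfloor(N-1)/4\rfloor$ and $\tau=t/(2M)>1$. For $|\psi|<\pi$, let
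$$G_1(\psi)=-i\operatorname{sgn}\psi,\qquad G_2(\psi)=\exp\bigl(4iM(\tan(\psi/2)-\psi/2)\bigr).$$
Let $k_M$ be the Fejér kernel of degree $M$ and mass one, so that $0\le k_M(s)\lesssim\min\{M,1/(Ms^2)\}$. The formula
$$P_j(e^{i\psi})=e^{iM\psi}(k_M*G_j)(\psi)$$
defines polynomials of degree at most $2M$, bounded by one on the disc. Their coefficients are real because $G_j(-\psi)=\overline{G_j(\psi)}$. Also $P_1(1)=0$.

The phase of $G_2$ has derivative $2M\tan^2(\psi/2)$. Since $|G_2|=1$, it follows that
$$|G_2(\psi-s)-G_2(\psi)|\lesssim\sqrt{M|s|}\,(|\psi|+|s|)\qquad(|\psi|\le1,\ |s|\le\pi).$$
The kernel bound now gives, for $0<|\psi|\le1$,
$$|k_M*G_1-G_1|(\psi)\lesssim\frac1{M|\psi|},\qquad|k_M*G_2-G_2|(\psi)\lesssim|\psi|+M^{-1/2}.\tag{2.3}$$

Let $a=(\tau-1)/(\tau+1)$ and $b(z)=(z-a)/(1-az)$, and define
$$\Theta=\tfrac12(1+b)\,P_1(b)\,P_2(b).$$
This is a Schur function of degree at most $4M+1\le N$, analytic near the closed disc, and $\Theta(1)=0$. If $b(e^{i\theta})=e^{i\psi}$, then $\tan(\psi/2)=\tau\tan(\theta/2)$ and $|\psi|\le\tau|\theta|$. Bernstein's inequality for $P_1$ and the factor $(1+b)/2$ give, respectively,
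$$|\Theta(e^{i\theta})|\le2M|\psi|\le t|\theta|,\qquad|\Theta(e^{i\theta})|\le|\cos(\psi/2)|\le\frac2{\tau|\theta|}\le\frac N{t|\theta|}.\tag{2.4}$$

The sums $c_0+\dots+c_j$ are the Taylor coefficients of $\Theta(z)/(1-z)$. Hence
$$\mathcal E_{n,\kappa}(\Theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Theta(e^{i\theta})}{1-e^{i\theta}}\,(1-\kappa+\kappa e^{-i\theta})^n\,d\theta.$$
By (2.4), the regions $|\theta|\le1/t$ and $|\theta|\ge1/\tau$ contribute $O(1)$. In the remaining region, $\tau|\theta|/2\le|\psi|\le\tau|\theta|\le1$, and (2.3) yields
$$\Theta(e^{i\theta})=-i\operatorname{sgn}(\theta)e^{2it\tan(\theta/2)}+O(\omega(\theta)),\qquad\omega(\theta)=\frac1{t|\theta|}+\tau|\theta|+M^{-1/2}.$$
The binomial distribution has mean $t$ and variance at most $t$, so
$$(1-\kappa+\kappa e^{-i\theta})^n=e^{-it\theta}+O(t\theta^2).$$
Moreover, $2t\tan(\theta/2)=t\theta+O(t\theta^2)$, and $t\theta^2\le\tau|\theta|$ because $t\le\tau^2$. The integrand is therefore $|\theta|^{-1}(1+O(\omega(\theta)))$. This region contributes $\frac1\pi\log(t/\tau)+O(1)$, and $t/\tau=2M$. □

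The following lemma replaces Landau's upper bound in the nonlinear setting. Its last step is a frequency splitting in the manner of Brézis and Gallouet [6].

**Lemma 2.4** *Let $B,D>0$, $n\ge2$ and $1\le N\le\sqrt n$. Suppose that a sequence $\{r_k\}_{k\ge0}$ in a Hilbert space satisfies*

(i) $\sum_{k<3n}\|r_k\|^2\le Bn$;

(ii) $\sum_{k\ge n/2}\|\Delta_1r_k\|^2\le BN/n$;

(iii) $\sum_{k<2n}\|\Delta_mr_k\|^2\le D^2m+B\sqrt{mN}$ *for* $1\le m\le n$.

*Then $\|r_n\|\le\frac D\pi\log N+O(1)$, with a constant depending only on $B$ and $D$.*

*Proof* Let $\chi_k=\max\{0,1-2|k-n|/n\}$ and $\varphi_k=\chi_kr_k$ for $k\in\mathbb Z$, where $r_k=0$ for $k<0$. Put $V_m=\sum_k\|\Delta_m\varphi_k\|^2$. We have
$$\Delta_m\varphi_k=\chi_k\Delta_mr_k+(\Delta_m\chi_k)r_{k+m}.$$
For $m\le n$, the last term has $\ell^2$-norm at most $2m\sqrt{B/n}$ by (i). Consequently $V_1\lesssim N/n$, and
$$V_m\le D^2m+O\bigl(\sqrt{mN}+m^{3/2}n^{-1/2}\bigr)\qquad(n/N\le m\le n).$$
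For $m<n/N$ we use $V_m\le m^2V_1$, and for $m>n$ we use $V_m\le4Bn$. Summation gives
$$\sum_{m\ge1}\frac{V_m}{m^2}\le D^2\log N+O(1).\tag{2.5}$$

Let $\hat\varphi(\theta)=\sum_k\varphi_ke^{ik\theta}$, with values in the complexified space. Parseval's identity gives
$$\int_{-\pi}^\pi\|\hat\varphi\|^2d\theta\lesssim n,\qquad\int_{-\pi}^\pi\theta^2\|\hat\varphi\|^2d\theta\lesssim\frac Nn.\tag{2.6}$$
Since $\sum_{m\ge1}(2-2\cos m\theta)/m^2=\pi|\theta|-\theta^2/2$ for $|\theta|\le\pi$, it follows from (2.5) and (2.6) that
$$\frac1{2\pi}\int_{-\pi}^\pi|\theta|\,\|\hat\varphi\|^2d\theta\le\frac{D^2}\pi\log N+O(1).$$
Finally, $\|r_n\|=\|\varphi_n\|\le\frac1{2\pi}\int\|\hat\varphi\|\,d\theta$. By (2.6) and the Cauchy–Schwarz inequality, the regions $|\theta|\le1/n$ and $|\theta|\ge N/n$ contribute $O(1)$. The remaining region contributes at most
$$\Bigl(\frac{D^2}\pi\log N+O(1)\Bigr)^{1/2}\Bigl(\frac{\log N}\pi\Bigr)^{1/2}\le\frac D\pi\log N+O(1).\qquad\square$$

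## 3 Main results

In this section, $A\neq0$, the mapping $T$ is nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, the set $\Omega\subset C$ is nonempty, and $x_0\in C$. No common solution is assumed. Put
$$\eta(u)=\operatorname{dist}(Au,\mathrm{Fix}(T)),\qquad K(t)=\inf_{u\in\Omega}\Bigl\{\frac{\|x_0-u\|}{\sqrt t}+\eta(u)\Bigr\}\quad(t\ge1).$$
This version of Peetre's $K$-functional plays the role of an approximate source condition [13]. The function $K$ decreases to $\delta$, and $\sqrt tK(t)$ is nondecreasing. Applying (2.2) to $Ax$ and the fixed point of $T$ nearest to $Au$, we obtain
$$2\langle A(x-u),r\rangle\ge\|r\|^2-2\eta(u)\|r\|,\qquad r=(I-T)Ax.\tag{3.1}$$

The usual Fejér argument gives the following bound in the mean.

**Theorem 3.1** *Let $f$ be monotone and $\ell$-Lipschitz continuous, let $S$ be nonexpansive, and let $\Omega=\mathrm{VI}(C,f)\cap\mathrm{Fix}(S)$. Suppose that $\{\mu_n\}$, $\{\alpha_n\}$, $\{\gamma_n\}$ and $\{\lambda_n\}$ lie in compact subsets of $[0,1)$, $(0,1)$, $(0,1/\|A\|^2)$ and $(0,1/\ell)$, respectively. For the sequence (1.2), put*
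$$R_k=\|r_k\|+\|x_k-Sx_k\|+\|x_k-P_C(x_k-\lambda_kf(x_k))\|.$$
*Then $\frac1n\sum_{k<n}R_k^2\lesssim K(n)^2$. The constant depends only on $\|A\|$, $\ell$ and the four compact sets.*

*Proof* Let $u\in\Omega$, $h_k=(1-\mu_k)\gamma_k$ and $t_k=P_C(y_k-\lambda_kf(z_k))$. Convexity, the nonexpansiveness of $P_C$ and (3.1) give
$$\|y_k-u\|^2\le\|x_k-u\|^2-h_k(1-\gamma_k\|A\|^2)\|r_k\|^2+2h_k\eta(u)\|r_k\|.$$
By Lemma 2.1,
$$\|x_{k+1}-u\|^2\le\|y_k-u\|^2-(1-\alpha_k)(1-\lambda_k^2\ell^2)\|y_k-z_k\|^2-\alpha_k(1-\alpha_k)\|y_k-St_k\|^2.$$
Since $\|x_k-y_k\|\le\gamma_k\|A\|\|r_k\|$ and $\|z_k-t_k\|\le\|y_k-z_k\|$, we have
$$R_k\lesssim\|r_k\|+\|y_k-z_k\|+\|y_k-St_k\|.$$
Young's inequality and summation yield $\sum_{k<n}R_k^2\lesssim\|x_0-u\|^2+n\eta(u)^2$. Take the infimum over $u$. □

We turn to the individual residuals. Fix $\mu\in[0,1)$, $\gamma\in(0,1/\|A\|^2)$ and an averaged mapping $U:C\to C$ with $\Omega\subset\mathrm{Fix}(U)$. Consider
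$$x_{n+1}=\Phi x_n,\qquad\Phi x=U\bigl(\mu x+(1-\mu)P_C(x-\gamma A^*(I-T)Ax)\bigr).\tag{3.2}$$
Put $h=(1-\mu)\gamma$ and
$$\rho=\begin{cases}0,&\text{if }U=I,\text{ or if }C=H_1\text{ and }U\text{ is firmly nonexpansive},\\ \gamma\|A\|^2,&\text{otherwise}.\end{cases}$$
Unless stated otherwise, constants now depend only on $\mu$, $\gamma$, $\|A\|$ and the number $\beta$ in (2.1).

**Lemma 3.2** *There is $c>0$ with the following property. For $x,x'\in C$, put $r=(I-T)Ax$ and $d=\Phi x-x$, and define $r',d'$ likewise. Then*
$$\|\Phi x-\Phi x'\|^2\le\|x-x'\|^2-c\bigl(\|r-r'\|^2+\|d-d'\|^2\bigr),\tag{3.3}$$
$$\|\Phi x-\Phi x'\|^2\le\|x-x'\|^2-h(1-\rho)\|r-r'\|^2+2\gamma\|A\|\|r-r'\|\|d-d'\|.\tag{3.4}$$
*For $u\in\Omega$, we also have*
$$\|\Phi x-u\|^2\le\|x-u\|^2-\frac c2\bigl(\|r\|^2+\|d\|^2\bigr)+\frac{2h^2}c\eta(u)^2,\tag{3.5}$$
$$\|\Phi x-u\|^2\le\|x-u\|^2+\frac{h\,\eta(u)^2}{1-\rho}+2\gamma\|A\|\|r\|\|d\|.\tag{3.6}$$

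*Proof* Let $s=1-\mu$. For the moment, allow $r\in H_2$ to be arbitrary, and put
$$p=P_C(x-\gamma A^*r),\qquad x_+=U(\mu x+sp),\qquad d=x_+-x.$$
Let a bar denote the difference of the quantities belonging to two pairs $(x,r)$ and $(x',r')$. Put $b=\gamma A^*\bar r$ and $v=\bar x-\bar p$. Firm nonexpansiveness of $P_C$ gives $\langle v-b,\bar x-v\rangle\ge0$. Expanding $\|\bar x-sv\|^2$ and using (2.1), we obtain
$$\|\bar x_+\|^2\le\|\bar x\|^2-2h\langle A\bar x,\bar r\rangle+R,\qquad R=2s\langle b,v\rangle-s(2-s)\|v\|^2-\beta\|sv+\bar d\|^2.$$
Since $s\le1$,
$$R\le h\gamma\|A\|^2\|\bar r\|^2-s\|b-v\|^2-\beta\|sv+\bar d\|^2.$$
We have $\gamma\|A\|^2<1$ and $\bar d=(sv+\bar d)+s(b-v)-sb$. Hence, for some $c>0$,
$$R\le h\|\bar r\|^2-c(\|\bar r\|^2+\|\bar d\|^2).$$

If $U=I$, then $\bar d=-sv$ and $R\le-2\langle b,\bar d\rangle$. If $C=H_1$ and $\beta=1$, then $v=b$ and $R\le-2s\langle b,\bar d\rangle$. Thus in every case
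$$R\le h\rho\|\bar r\|^2+2\gamma\|A\|\|\bar r\|\|\bar d\|.$$

Take $r=(I-T)Ax$. The choice $r'=(I-T)Ax'$ and (2.2) give (3.3) and (3.4). The choice $(x',r')=(u,0)$ has $x'_+=u$, and (3.1) with Young's inequality gives (3.5) and (3.6). □

**Lemma 3.3** *Let $\{x_n\}$ be generated by (3.2), and put $d_n=x_{n+1}-x_n$.*

(i) $\|x_m-x_0\|^2+\sum_{k<m}\|r_k\|^2\lesssim mK(m)^2$.

(ii) *The number $\|x_{n+m}-x_n\|$ is nonincreasing in $n$, and*
$$\sum_{k\ge n}\bigl(\|\Delta_mr_k\|^2+\|\Delta_md_k\|^2\bigr)\lesssim\|x_{n+m}-x_n\|^2.$$

(iii) $\sum_{k<n}\|d_k\|^2\lesssim\sqrt n\,K(\sqrt n)^2$.

(iv) *Let $u\in\Omega$ and $\eta>0$ satisfy $\eta(u)\le\eta$. If $n\ge2$, $1\le N\le\sqrt n$ and $\sum_{k<2n}\|d_k\|^2\le BN$, then*
$$\|r_n\|\le\frac{\eta\log N}{\pi(1-\rho)}+O(1),$$
*where the constant may also depend on $B$, $\eta$ and $\|x_0-u\|$.*

*Proof* Summing (3.5) gives (i). Applying (3.3) to $x_{k+m}$ and $x_k$ and summing over $k$ gives (ii).

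For (iii), we use the identity $md_k=(x_{k+m}-x_k)-\sum_{j<m}\Delta_jd_k$. By (ii), for every orthogonal projection $\Pi$,
$$\Bigl(\sum_{k<n}\|\Pi d_k\|^2\Bigr)^{1/2}\le\frac{\sqrt n}m\|x_m-x_0\|+\max_{0\le j<m}\Bigl(\sum_{k\ge0}\|\Pi\Delta_jd_k\|^2\Bigr)^{1/2}.\tag{3.7}$$
For $\Pi=I$, parts (i) and (ii) bound the right side by a multiple of $K(m)(\sqrt{n/m}+\sqrt m)$. Take $m=\lceil\sqrt n\rceil$.

For (iv), note that $K\le\|x_0-u\|+\eta$. Thus hypothesis (i) of Lemma 2.4 holds. Since $\|d_k\|$ is nonincreasing, $\|d_{\lceil n/2\rceil}\|^2\lesssim N/n$, and hypothesis (ii) follows from part (ii). Let $m\le n$. Summing (3.6) and using the Cauchy–Schwarz inequality, we get
$$\|x_m-u\|^2\le\frac{h\eta^2m}{1-\rho}+O(\sqrt{mN}).$$
The same bound then holds for $\|x_m-x_0\|^2$. Now sum (3.4) for the pairs $x_{k+m},x_k$ with $k<2n$. Since $\|\Delta_md_k\|\le2\|d_k\|$ and $\sum_k\|\Delta_mr_k\|^2\lesssim m$, this gives
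$$h(1-\rho)\sum_{k<2n}\|\Delta_mr_k\|^2\le\frac{h\eta^2m}{1-\rho}+O(\sqrt{mN}).$$
Lemma 2.4 applies with $D=\eta/(1-\rho)$. □

**Theorem 3.4** *The residuals of (3.2) satisfy*
$$\limsup_{n\to\infty}\frac{\|r_n\|}{\log n}\le\frac\delta{2\pi(1-\rho)}\tag{3.8}$$
*and*
$$\|r_n\|+\|x_n-Ux_n\|\lesssim\int_{\sqrt n}^nK(t)\,\frac{dt}t\qquad(n\ge4).\tag{3.9}$$
*In particular, both residuals tend to zero if $K(t)=o(1/\log t)$.*

*Proof* By Lemma 3.3(iii), part (iv) of that lemma applies with $N=\sqrt n$, any $\eta>\delta$, and a constant $B$ independent of $n$. This proves (3.8).

For (3.9), put $a_m=\frac1m\sum_{k=n}^{n+m-1}r_k$. Then $a_1=r_n$ and $a_{2m}-a_m=\frac1{2m}\sum_{k=n}^{n+m-1}\Delta_mr_k$. Lemma 3.3 gives
$$\|a_{2m}-a_m\|\lesssim\frac{\|x_{n+m}-x_n\|}{\sqrt m}\lesssim\min\{K(m),\sqrt m\,\|d_n\|\},\qquad\|d_n\|\lesssim n^{-1/4}K(\sqrt n).$$
It also gives $\|a_m\|\lesssim K(n)$ for $n\le m<2n$. Telescoping over the powers of two, we find
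$$\|r_n\|\lesssim K(\sqrt n)+\sum_{\sqrt n<2^j<n}K(2^j).$$
Since $K(t)/\sqrt2\le K(2t)\le K(t)$, the right side is bounded by a multiple of the integral in (3.9). Finally, $\|x_n-Ux_n\|\le\|d_n\|+h\|A\|\|r_n\|$. □

*Remark 3.5* Scheme (3.2) contains the following methods with constant parameters.

(i) For $U=I$ it is (1.2) with $f=0$ and $S=I$. This is the relaxed CQ algorithm [7, 23] with a general nonexpansive $T$, and $\rho=0$.

(ii) It is (1.2) with arbitrary $S$ whenever the extragradient mapping $y_n\mapsto P_C(y_n-\lambda f(z_n))$ is nonexpansive. This holds if $f=0$. It also holds if $f$ and $C$ are affine, because that mapping is then affine and, by Lemma 2.1, quasi-nonexpansive.

(iii) For $C=H_1$ and $\mu=0$, taking $U$ to be an averaged projected gradient step gives the SVIP algorithm of [10]. Taking $U$ and $T$ to be resolvents gives the algorithm of [8], with $\rho=0$.

For the lower bounds, take $C=H_1$, $f=0$, $S=I$ and
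$$Ty=y-F(y-w),\qquad F\text{ linear},\quad\|I-F\|\le1,\quad w\in H_2.$$
Then $\Omega=H_1$, and both (1.2) and (3.2) become
$$x_{n+1}=x_n-hA^*r_n,\qquad r_n=F(I-hAA^*F)^n(Ax_0-w),\tag{3.10}$$
where $0<h\|A\|^2<1$. The worst amplification of the initial error is
$$\Lambda_n(A)=\sup_{\|I-F\|\le1}\|F(I-hAA^*F)^n\|.$$
Let $N_n$ be the largest integer $N\ge1$ such that
$$N\le\sigma_N\sqrt{hn},$$
and put $N_n=1$ if there is none. Note that $N_n\le\sqrt n$. Write $Y_0=\overline{\operatorname{ran}}\,A$.

**Lemma 3.6** *Let $Y\subset H_2$ be a closed subspace on which $A^*$ is not bounded below. Suppose that $Y\cap Y_0$ has codimension at most $N_n/2$ in $Y_0$. Then there are a finite-dimensional subspace $Z\subset Y$, a unit vector $w\in Z$ and an operator $F=P_ZFP_Z$ such that $\|I-F\|\le1$ and*
$$\|F(I-hAA^*F)^nw\|\ge\frac1\pi\log N_n-O(1),$$
*with an absolute constant.*

*Proof* Put $N=N_n$. If $N<10$, take $F=0$. Otherwise let $\kappa=N^2/(4n)<h\sigma_N^2$. Apply Lemma 2.3 with degree $\lfloor N/2\rfloor$, and let $X$ and $F_0$ be given by Lemma 2.2.

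The spectral subspace of $hAA^*$ for $[\kappa,\infty)$ meets $Y$ in a space of dimension at least $N/2$. Hence the spectral subspace of $B=hP_YAA^*|_Y$ for $[\kappa,\infty)$ also has dimension at least $N/2$. In it, choose orthonormal vectors $y_1,\dots,y_{\dim X}$ that diagonalize the form $\langle B\cdot,\cdot\rangle$ on their span, with diagonal entries $b_i\ge\kappa$. Since $0$ belongs to the spectrum of $B$, there is a unit vector $w$ in the spectral subspace for $[0,\kappa)$ with $\varepsilon=\langle Bw,w\rangle$ as small as we wish.

Using orthonormal coordinates on $X$, define
$$W(a,\xi)=aw+\sum_i\xi_i\sqrt{\kappa/b_i}\,y_i.$$
Then $\|W\|\le1$, $W^*w=e$ and $hW^*AA^*W=J_{\varepsilon,\kappa}$. Put $F=WF_0W^*$ and $Z=\operatorname{ran}W$. By (2.2), $\|I-F\|\le1$. Moreover,
$$\langle F(I-hAA^*F)^nw,w\rangle=\langle F_0(I-J_{\varepsilon,\kappa}F_0)^ne,e\rangle.$$
The right side is continuous in $\varepsilon$ and equals $1-\mathcal E_{n,\kappa}(\Theta)$ at $\varepsilon=0$. Lemma 2.3 completes the proof. □

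**Theorem 3.7** *If $A$ is not surjective and $0<h\|A\|^2<1$, then*
$$\Lambda_n(A)=\frac1\pi\log N_n+O(1)\qquad(n\ge2),$$
*where the constant depends only on $h$ and $\|A\|$.*

*Proof* As $A$ is not surjective, $A^*$ is not bounded below. Lemma 3.6 with $Y=H_2$ gives the lower bound.

For the upper bound, regard (3.10) as (3.2) with $\mu=0$, $\gamma=h$ and $U=I$. Take $x_0=0$ and $\|w\|=1$, so that $\eta(0)\le1$ and $K\le1$. Put $N=N_n$. By Lemma 3.3(iv), it suffices to prove
$$\sum_{k<2n}\|d_k\|^2\lesssim N.\tag{3.11}$$
For every $x\in H_1$,
$$\langle d_k,x\rangle=h\bigl\langle w,\ F^*A(I-hA^*F^*A)^kx\bigr\rangle.$$
The vectors on the right are the residuals for the mapping $I-F^*$ and the starting point $x$. That problem has the solution $0$, so (3.5) gives
$$\sum_{k\ge0}\langle d_k,x\rangle^2\lesssim\|x\|^2.\tag{3.12}$$

By the definition of $N_n$, there is an orthogonal projection $P$ of rank at most $N$ with $\|(I-P)A^*\|<(N+1)/\sqrt{hn}$. Summing (3.12) over an orthonormal basis of $\operatorname{ran}P$ gives $\sum_k\|Pd_k\|^2\lesssim N$. Let $\Pi=I-P$. Since $d_k=-hA^*r_k$, Lemma 3.3 yields
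$$\sum_k\|\Pi\Delta_jd_k\|^2\lesssim\frac{N^2}n\sum_k\|\Delta_jr_k\|^2\lesssim\frac{N^2j}n.$$
Now (3.7), with $2n$ in place of $n$ and $m=\lceil n/N\rceil$, gives $\sum_{k<2n}\|\Pi d_k\|^2\lesssim N$. This proves (3.11). □

For non-surjective $A$, Theorem 3.7 gives the following values, each up to a term bounded in $n$.

| Operator $A$ | $\Lambda_n(A)$ |
|---|---|
| not compact | $\frac1{2\pi}\log n$ |
| $\sigma_j\asymp j^{-p}$, $p>0$ | $\frac1{2\pi(p+1)}\log n$ |
| $\sigma_j\asymp e^{-aj}$, $a>0$ | $\frac1\pi\log\log n$ |

Next we combine the extremal examples into one problem with zero gap.

**Theorem 3.8** *Suppose that $\operatorname{ran}A$ is not closed and $0<h\|A\|^2<1$. Then $N_n\to\infty$, and there is a linear $F$ with $\|I-F\|\le1$ that has the following property. For every positive sequence $\varepsilon_n\to0$, there is a dense $G_\delta$ set of $w\in Y_0$ such that, from every starting point, the residuals (3.10) are unbounded and*
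$$\limsup_{n\to\infty}\frac{\|r_n\|}{\varepsilon_n\log N_n}=\infty.$$
*All these problems have $\delta=0$.*

*Proof* All singular values are positive, so $N_n\to\infty$. The operator $A^*$ is not bounded below on any closed subspace of finite codimension in $Y_0$. Otherwise its range, and hence that of $A$, would be closed. We can therefore apply Lemma 3.6 successively, with sufficiently large $n_1<n_2<\cdots$ and
$$Y=Y_0\cap\Bigl(\sum_{j<i}(Z_j+AA^*Z_j)\Bigr)^\perp,$$
to obtain $Z_i$, $w_i$ and $F_i$.

Let $F$ be the orthogonal sum of the $F_i$, extended by zero. Then $\|I-F\|\le1$. Since $AA^*Z_i\perp Z_j$ for $i\ne j$, the operators $FAA^*$ and $F_iAA^*$ agree on $Z_i$ and map it into itself. Thus the operators
$$\mathcal R_n=F(I-hAA^*F)^n=(I-hFAA^*)^nF$$
satisfy $\|\mathcal R_{n_i}w_i\|\ge\frac1\pi\log N_{n_i}-O(1)$.

Enlarging $\varepsilon_n$, we may assume that $\varepsilon_n\log N_n\to\infty$. The operators $\mathcal R_n/(\varepsilon_n\log N_n)$, defined for large $n$, are not uniformly bounded on $Y_0$. By the Banach–Steinhaus theorem, they are unbounded at every $w$ in a dense $G_\delta$ subset of $Y_0$. Finally, $r_n=\mathcal R_nAx_0-\mathcal R_nw$, and $\mathcal R_nAx_0\to0$ by (3.5) for the problem with $w=0$. □

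Thus closedness of $\operatorname{ran}A$ is necessary and sufficient for the unconstrained CQ residuals to tend to zero whenever $T$ has a fixed point in $\overline{\operatorname{ran}}\,A$. We now show that neither the constant nor the convergence criterion in Theorem 3.4 can be improved when $\rho=0$.

**Theorem 3.9** *Let $0<h<1$. Each of the following occurs for some problem of the form (3.10) with $\|A\|=1$ and $x_0=0$:*

(i) $\delta=1$ *and* $\limsup_n\|r_n\|/\log n=1/(2\pi)$;

(ii) $K(t)=O(1/\log t)$ *and* $r_n\not\to0$.

*Proof* For large $n$, let $\Theta_n$ be given by Lemma 2.3 with $\kappa=h$, $t=hn$ and $N=\lfloor\sqrt t\rfloor$. Write $\mathcal E_n=\mathcal E_{n,h}$. Then
$$|\Theta_n(e^{i\theta})|\le\min\Bigl\{1,\ t|\theta|,\ \frac1{\sqrt t\,|\theta|}\Bigr\},\qquad\mathcal E_n(\Theta_n)=\frac{\log n}{2\pi}+O(1).$$

(i) Choose $n_1<n_2<\cdots$ so rapidly increasing that, with $t_i=hn_i$,
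$$4^it_i^{-1/2}\sum_{j<i}t_j\le4^{-i},\qquad|\mathcal E_{n_i}(\Theta_{n_j})|\le2^{-j}\quad(i\ne j).$$
The second condition can be met for $j<i$ because $\mathcal E_n(\Theta_{n_j})\to\Theta_{n_j}(1)=0$. It can be met for $j>i$ because $\Theta_n\to0$ in $L^1$ of the circle.

The sets $I_i=\{\theta:4^{-i}/t_i\le|\theta|\le4^it_i^{-1/2}\}$ are disjoint, and $|\Theta_{n_i}|\le4^{-i}$ outside $I_i$. On $I_i$,
$$\sum_{j\ne i}|\Theta_{n_j}|\le4^{-i}+\sum_{j>i}4^{-j}\le2^{-i}.$$
Hence $\sum_i(1-2^{-i})|\Theta_{n_i}|\le1$ on the whole circle. The series $\Theta=\sum_i(1-2^{-i})\Theta_{n_i}$ therefore converges in $L^1$ to a Schur function, and $\mathcal E_{n_i}(\Theta)/\log n_i\to1/(2\pi)$.

Take $X$ and $F=F_0$ from Lemma 2.2, and let
$$H_1=X,\qquad H_2=\mathbb R\oplus X,\qquad A\xi=(0,\xi),\qquad w=-e.$$
Then $\langle r_n,e\rangle=1-\mathcal E_n(\Theta)$, so $\limsup\|r_n\|/\log n\ge1/(2\pi)$. Also $\delta\le\|w\|=1$. By (3.8), both inequalities are equalities.

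(ii) Let $n_i=2^{2^i}$, with $i$ running over all large integers, and let $X_i,F_i$ realize $\Theta_{n_i}$ as in Lemma 2.2. On $\bigoplus_i(\mathbb R\oplus X_i)$, put
$$A=\bigoplus_i\operatorname{diag}(n_i^{-2},I),\qquad F=\bigoplus_iF_i,\qquad w=(-2^{-i}e)_i.$$
By Lemma 3.3(i), applied in one block, $\|(I-J_{\varepsilon,h}F_i)^k\|\lesssim1+\sqrt k$ uniformly in $i$ and in $0\le\varepsilon\le h$. Telescoping shows that replacing $\varepsilon=0$ by $\varepsilon=hn_i^{-4}$ changes the $n_i$th power by $O(n_i^{-2})$. Therefore
$$\|r_{n_i}\|\ge2^{-i}\Bigl(\frac{\log n_i}{2\pi}-O(1)\Bigr)\longrightarrow\frac{\log2}{2\pi}.$$
Given $t\ge2$, let $u$ solve $Au=w$ in the blocks with $n_i^8\le t$ and vanish in the others. Then $\|u\|\le t^{1/4}$ and $\|Au-w\|\lesssim1/\log t$. Hence $K(t)\lesssim1/\log t$. □

Fejér summation removes the logarithm from Fourier series. Halpern's anchoring [12] does the same here. The estimate of successive differences in the proof follows Sabach and Shtern [19].

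**Theorem 3.10** *Let $\Phi$ be as in (3.2), and let*
$$x_{n+1}=\frac2{n+2}x_0+\frac n{n+2}\Phi x_n.$$
*Then $\|(I-T)Ax_n\|+\|x_n-Ux_n\|\lesssim K(n)$ for $n\ge1$. In particular, both residuals tend to zero whenever $\delta=0$.*

*Proof* Fix $u\in\Omega$ and put $R^2=\|x_0-u\|^2+2(n+1)h^2\eta(u)^2/c$. By (3.5) and convexity, $x_j$ and $\Phi x_j$ lie within distance $R$ of $u$ for $j\le n$. We have $x_1=x_0$ and
$$x_{j+1}-x_j=\frac j{j+2}(\Phi x_j-\Phi x_{j-1})+\frac{2(\Phi x_{j-1}-x_0)}{(j+1)(j+2)}.$$
Since $\Phi$ is nonexpansive,
$$(j+1)(j+2)\|x_{j+1}-x_j\|\le j(j+1)\|x_j-x_{j-1}\|+4R.$$
Thus $\|x_{n+1}-x_n\|\le4R/n$, and so $\|x_n-\Phi x_n\|\le8R/n$. It follows that $\|x_n-u\|^2-\|\Phi x_n-u\|^2\le16R^2/n$. By (3.5),
$$\|(I-T)Ax_n\|^2+\|x_n-\Phi x_n\|^2\lesssim\frac{\|x_0-u\|^2}n+\eta(u)^2.$$
Take the infimum over $u$, and bound $\|x_n-Ux_n\|$ as in Theorem 3.4. □

## 4 Applications

We apply the main results to the SVIP, to the zero point problem and to linearly constrained variational inequalities.

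If $g$ is $\nu$-inverse strongly monotone and $0<\theta<2\nu$, then $T=P_Q(I-\theta g)$ is nonexpansive and $\mathrm{Fix}(T)=\mathrm{VI}(Q,g)$. Thus Theorems 3.1, 3.4 and 3.10 apply to the SVIP. The next result shows that, in [17, Theorem 3.3], solvability in the closure does not even keep the images $Ax_n$ bounded.

**Theorem 4.1** *Suppose that $\operatorname{ran}A$ is not closed. Let $C=H_1$, $Q=H_2$, $f=0$ and $S=I$, and fix constant parameters $\mu\in[0,1)$, $\gamma\in(0,1/\|A\|^2)$ and $\theta\in(0,1)$. There is an affine $\frac12$-inverse strongly monotone mapping $g$ with*
$$\mathrm{VI}(Q,g)\cap\overline{\operatorname{ran}}\,A\ne\emptyset$$
*for which (1.2), with $T=P_Q(I-\theta g)$, produces unbounded sequences $\{g(Ax_n)\}$ and $\{Ax_n\}$ from every starting point.*

*Proof* The iteration is $x_{n+1}=x_n-(1-\mu)\gamma\theta A^*g(Ax_n)$. Apply Theorem 3.8 with $h=(1-\mu)\gamma\theta$, and put $g(y)=F(y-w)$. □

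The following result shows how far the gap theorem for alternating projections [3] is from extending to resolvents.

**Theorem 4.2** *Let $J_1,J_2$ be the resolvents of maximal monotone mappings $B_1,B_2$ on a real Hilbert space, each having a zero. Let $x_{n+1}=J_1J_2x_n$. Then*
$$\limsup_{n\to\infty}\frac{\|x_n-J_2x_n\|}{\log n}\le\frac{\operatorname{dist}(B_1^{-1}0,B_2^{-1}0)}{4\pi}.$$
*Equality with a positive right side can occur when $J_1$ is the projection onto a hyperplane and $J_2$ is affine.*

*Proof* Apply Theorem 3.4 with $C$ the whole space, $A=I$, $\mu=0$, $\gamma=1/2$, $U=J_1$ and $T=2J_2-I$. Here $\rho=0$ and $r_n=2(x_n-J_2x_n)$. For equality, use the problem of Theorem 3.9(i) with $h=1/2$. Let $J_1$ be the projection onto $\{0\}\oplus X$ and let $J_2=(I+T)/2$. Both mappings are firmly nonexpansive and defined everywhere, so they are resolvents. □

Finally, let $G:H_2\rightrightarrows H_2$ be maximal monotone and strongly monotone, with modulus normalized to $1/2$. Let $b\in H_1$, and suppose that $v^*$ solves the constrained problem
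$$A^*v^*=b,\qquad\text{there is }w\in Gv^*\text{ with }\langle w,v-v^*\rangle\ge0\text{ whenever }A^*v=b.\tag{4.1}$$
A Lagrange multiplier need not exist. Uzawa's method for (4.1) is
$$v_n=G^{-1}(Ax_n),\qquad x_{n+1}=x_n-h(A^*v_n-b),\qquad0<h\|A\|^2<1.$$

**Theorem 4.3** *Under these assumptions,*
$$\frac1n\sum_{k<n}\|v_k-v^*\|^2\to0\qquad\text{and}\qquad\|v_n-v^*\|=o(\log n).$$
*Moreover, $v_n\to v^*$ for all such $G$, $b$ and $x_0$ if and only if $\operatorname{ran}A$ is closed. If it is not closed, then $\{v_n\}$ can be unbounded for a possibly set-valued $G$ with affine graph.*

*Proof* The mapping $G^{-1}$ is defined everywhere and is $\frac12$-inverse strongly monotone. Hence $Ty=y-G^{-1}y+v^*$ is nonexpansive, and $Tw=w$. By (4.1), $w\in(\ker A^*)^\perp=\overline{\operatorname{ran}}\,A$. Uzawa's method is therefore (3.2) with $C=H_1$, $U=I$, $\delta=0$ and $r_n=v_n-v^*$. The first two assertions follow from Lemma 3.3(i) and Theorem 3.4.

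If $\operatorname{ran}A$ is closed, then $\eta(u)=0$ for some $u$, and (3.5) gives $r_n\to0$. Otherwise, take $F$ and $w$ from Theorem 3.8, let $G$ be the inverse of $y\mapsto F(y-w)$, and put $b=0$. Then $v^*=0$, and $\{v_n\}$ is unbounded. □
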